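# User-Level Deletion-Robust Submodular Maximization with Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust algorithm compresses a dataset into a summary that still contains a good solution after some data is withdrawn. If $r$ elements are deleted and solutions have at most $k$ elements, a summary of size $\tilde{\mathcal O}(k+r)$ gives a constant approximation ratio under any fixed number of knapsack constraints. Erasure requests, however, come from people, and one person may own any number of elements. We study the deletion of $r$ whole users and show that it is exponentially harder.

For non-negative, possibly non-monotone submodular functions under $d$ knapsack constraints, we give a deterministic single-pass algorithm that keeps $\tilde{\mathcal O}(kr^2)$ elements and has ratio $\Omega(\max\{k^{-1/2},r^{-1/3}\}/d)$. For fixed $d$, this is optimal up to logarithmic factors among algorithms that build a summary of size $\mathrm{poly}(k,r)$ with polynomially many value queries. Any constant ratio requires size $2^{\Omega(\min\{k,r\})}$, even with unlimited computation and arbitrary encodings. With larger summaries, our algorithm attains a constant ratio at a size whose exponent is optimal up to a constant factor. For $k\ge r$, constant ratios need superpolynomial summaries even for coverage functions.

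## Introduction

Submodular maximization underlies many methods for data summarization, recommendation and influence maximization. Knapsack constraints express the budgets in these tasks, and streaming algorithms solve them while retaining only a small summary of the data.

A summary can lose its value when data is erased. This has led to a two-stage model in which an algorithm builds a summary, an adversary removes at most $r$ elements, and a solution is chosen from what remains. Cui, Han, and Huang (2024) solved this problem under $d$ knapsack constraints against an oblivious adversary. They obtained ratio $\Omega(1/d)$ from $\tilde{\mathcal O}(k+r)$ elements, even for non-monotone objectives.

Their first motivation, shared with much of this literature, is the right to be forgotten. That right belongs to a person. A photographer who closes an account withdraws a whole portfolio, and a vendor who leaves a marketplace withdraws a whole catalogue. A provider may be able to bound the number of departing users while having no useful bound on the number of elements they own. Element-level algorithms must then be run with $r$ multiplied by the size of the largest account, and their guarantee on the summary size can become vacuous.

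This raises two questions. Can a summary of size $\mathrm{poly}(k,r)$ keep a constant ratio when $r$ users leave? If not, what is the best possible ratio?

### Contribution

We answer the first question in the negative, and the second up to logarithmic factors for query-efficient algorithms and fixed $d$. We call the user-level problem **URSK**.

- **An algorithm.** For every $1\le t\le r$, a deterministic single-pass algorithm keeps $\tilde{\mathcal O}(kr)\cdot(14r/t)^t$ elements and has ratio
$$\Omega\Big(\tfrac1d\min\big\{1,\max\{(t/k)^{1/2},(t/r)^{1/3}\}\big\}\Big).$$
The objective may be non-monotone, and the adversary may see the summary (Theorems 1–2).

- **A nearly matching tradeoff.** With summary size $\mathrm{poly}(k,r,\log n)$ and polynomially many first-stage queries, the ratio is at most $\tilde{\mathcal O}(\max\{k^{-1/2},r^{-1/3}\})$. More generally, for $d=1$ and $\alpha\le1/768$, the larger of the summary size and the queries per element needed for ratio $\alpha$ is $\exp(\tilde\Theta(\min\{\alpha^2k,\alpha^3r\}))$, up to $\mathrm{poly}(k,r)$ factors (Corollary 2).

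- **Unconditional bounds.** Let $\kappa=\min\{k,r\}$ be large. Every constant ratio requires size $(2r/\kappa)^{\Omega(\kappa)}$. If $r\ge k^3$ and $\alpha^2k$ exceeds a constant, ratio $\alpha$ requires size $r^{\Omega(\alpha^2k)}$. Both bounds hold with unlimited computation and for arbitrary bit strings. For $d=1$ and $\alpha\le1/768$, the number of elements our algorithm keeps matches both exponents up to constant factors (Corollary 3).

- **Coverage.** For $k\ge r$, a constant ratio $\alpha$ requires $\exp(r^{\Omega(1/\log(2/\alpha))})$ elements even for coverage functions (Theorem 5).

All lower bounds hold for randomized offline algorithms, an oblivious adversary, a monotone objective and a single cardinality constraint. We have not optimized the constants or the dependence on $d$.

## Related Work

Two lines of research are closest to this paper.

### Algorithms for Deletion-Robust Submodular Maximization

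Two-stage robust summaries were developed by Mirzasoleiman, Karbasi, and Krause (2017), Mitrović et al. (2017), and Kazemi, Zadimoghaddam, and Karbasi (2018). Later work treats matroids (Dütting et al. 2025) and knapsacks (Avdiukhin et al. 2019; Cui, Han, and Huang 2024). Feldman et al. (2020) connect the problem to one-way communication. All of these bounds count deleted elements.

Fully dynamic algorithms, such as that of Banihashem et al. (2026), allow any number of deletions, but they optimize update time and may retain the whole dataset. Failures of entire classes of objects have been studied for graph spanners (Petruschka, Sapir, and Tzalik 2024). We know of no earlier bounds for submodular maximization that depend only on $k$ and the number of departing users.

### Composable Core-Sets and Hard Submodular Functions

One could summarize each user separately, at a size that grows with the total number of users. For monotone objectives under a cardinality constraint, such composable core-sets achieve ratio $\Omega(1/\sqrt k)$ (Barbosa et al. 2015). This is optimal up to a logarithmic factor (Indyk et al. 2014), and Assadi and Khanna (2018) prove polynomial gaps for general simultaneous protocols. Random partitions avoid the barrier (Mirrokni and Zadimoghaddam 2015), but ownership cannot be randomized.

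Those lower bounds rely on each part being summarized without knowledge of the others, whereas our summarizer sees everything. We borrow their gadget, in which each part hides one useful element among similar ones. We then place exponentially many overlapping copies of it in one submodular function by adapting the matroid construction of Balcan and Harvey (2018). Our query bound uses the hidden low-rank set technique of Goemans et al. (2009) and Svitkina and Fleischer (2011).

## Problem Statement

**Definition 1 (Submodular Function).** *A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq\mathcal N$.*

We assume $f(\emptyset)=0$ and access $f$ through value queries. Write $n=|\mathcal N|$, $f(u)=f(\{u\})$ and $f(u\mid S)=f(S\cup\{u\})-f(S)$. Logarithms are binary.

Each element $u$ has costs $c_1(u),\dots,c_d(u)\in(0,B]$. A set $S$ is *feasible* if $c_z(S)\le B$ for all $z\in[d]$. The algorithm is given an upper bound $k$ on the cardinality of feasible sets.

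**Definition 2 (URSK).** *Each element belongs to one user, who is identified when the element arrives. Given $r\ge1$, the first stage selects a summary $W\subseteq\mathcal N$. A set $R$ of at most $r$ users is then removed, leaving the set $\mathcal N_R$ of all other users' elements. The second stage outputs a feasible subset of $W\cap\mathcal N_R$.*

Let $\mathrm{OPT}_R$ be the best value of a feasible subset of $\mathcal N_R$. An algorithm has *ratio* $\alpha$ if its expected value is at least $\alpha\,\mathrm{OPT}_R$ for every instance and every fixed $R$. It has *size* $M$ if it never keeps more than $M$ elements in $W$. The number of users and the number of elements per user are unrestricted, and the stream may interleave users arbitrarily. If every user owns one element, we recover the problem of Cui, Han, and Huang (2024).

Put $c(u)=\max_z c_z(u)/B$ and $c(S)=\sum_{u\in S}c(u)$. Call $S$ *light* if $c(S)\le1$. Singletons are light, light sets are feasible, and feasible sets satisfy $c(S)\le d$.

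## Algorithms

We use density thresholds with geometric guessing (Badanidiyuru et al. 2014), several buckets for robustness (Mitrović et al. 2017), and disjoint solutions for non-monotonicity (Gupta et al. 2010; Cui, Han, and Huang 2024). Sampling from a pool of good elements, as in the last paper, does not protect against our adversary, because one user may own the whole pool.

Our algorithm differs in three respects. (i) It caps the value that one user can contribute to a set of shared solutions. (ii) Only $\mathcal O(r)$ users can reach this cap, so it can afford separate solutions for every small group of them. (iii) If many of these users survive, the shared solutions are good, and if few survive, the group solutions are good. Balancing the two cases gives the exponent $1/3$.

### Algorithm Design

Fix a threshold $\gamma>0$. A *bin* is an initially empty set $S$. It is *open* while $f(S)<\gamma$ and *closed* afterwards. It *accepts* $u$ if it is open and $f(u\mid S)\ge\gamma c(u)$.

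Let $h=4r+1$. The state of threshold $\gamma$ consists of:

- $h$ *shared bins*;
- two *group bins* $S_{T,1},S_{T,2}$ for each nonempty $T\subseteq[h]$ with $|T|\le t$;
- a credit for each user with an element in a shared bin, and distinct labels from $[h]$ for some of these users.

For a user $i$, let $v_i$ be the largest value $f(u)$ among that user's elements seen so far.

**Algorithm 1: URSK-Streaming-Summary**

```
Input: k, r and an integer t with 1 ≤ t ≤ r
 1  for each arriving element u do
 2     update the list H of the r+1 users i with the largest v_i
 3     Γ ← {2^j : j integer, v_i/16 < 2^j ≤ k·v_i for some i in H}
 4     erase the states of thresholds that left Γ, and
       create empty states for thresholds that entered Γ
 5     for each γ in Γ, working in the state of γ, do
 6        if the user of u has no label then
 7           if some shared bin accepts u then
 8              S ← the first such bin
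 9              credit the user with min{f(u|S), γ − f(S)}; add u to S
10              if the user's total credit is at least γ then
11                 give the user the next unused label
12        else for each group T containing the user's label do
13           add u to the first of S_{T,1}, S_{T,2} that accepts it, if any
14  return the union W of all bins
```

**Algorithm 2: URSK-Streaming-Mining**

```
Input: the summary W and the removed users R
 1  return Offline(W ∩ N_R), run under the single constraint c(S) ≤ 1
```

Here Offline is any $\beta$-approximation for non-negative submodular maximization under one knapsack constraint. Han et al. (2021) give a deterministic polynomial-time algorithm with $\beta=1/6$.

Line 2 needs only $\mathcal O(r)$ words. Once $H$ is full, every unlisted user's value is at most the minimum in $H$. Such a user enters $H$ only when $f(u)$ exceeds that minimum, and its new value is then exactly $f(u)$.

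### Theoretical Analysis

Fix any $R$ with $|R|\le r$. Let $O$ be a best light subset of $\mathcal N_R$ and put $V=f(O)$. Let $\Lambda$ be the best value of a light subset of $W\cap\mathcal N_R$. The first lemma reduces our task to comparing $\Lambda$ with $V$, and bounds the value of rejected elements.

**Lemma 1.** *(a) Every set $S$ has a light subset of value at least $f(S)/\max\{1,2c(S)\}$. In particular, $V\ge \mathrm{OPT}_R/(2d)$.*

*(b) Let $X_1,X_2,Y$ be pairwise disjoint. If $f(u\mid X_j)\le\gamma c(u)$ for all $u\in Y$ and $j\in\{1,2\}$, then $f(Y)\le f(X_1)+f(X_2)+2\gamma c(Y)$.*

*Proof.* (a) Start from singletons and merge two parts whenever their union is light. If $p\ge2$ parts remain, any two of them cost more than $1$, so $p<2c(S)$. The claim follows from subadditivity.

(b) Submodularity and non-negativity give $f(Y)\le f(Y\cup X_1)+f(Y\cup X_2)$. Also, $f(Y\cup X_j)\le f(X_j)+\gamma c(Y)$. □

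We may now assume $V>0$. Let $\gamma^*$ be the power of two in $(V/16,V/8]$. Although $\gamma^*$ depends on $R$, its state is created in time.

**Lemma 2.** *The threshold $\gamma^*$ belongs to the final set $\Gamma$. The set $O_0$ of elements of $O$ not processed by its final state satisfies $f(O_0)\le\gamma^*$.*

*Proof.* Suppose a surviving element $u$ with $f(u)\ge\gamma^*/k$ has arrived. From then on, $H$ contains a surviving user $i$ with $v_i\ge f(u)$. Indeed, either the user of $u$ is listed, or $r+1$ listed users have values at least $f(u)$ and one of them survives. Since $\gamma^*/k\le v_i\le V<16\gamma^*$, the threshold $\gamma^*$ stays in $\Gamma$.

Such an element exists because $|O|\le k$. Every element of $O_0$ arrives before the first such element, and so has value below $\gamma^*/k$. □

From here on, $\gamma=\gamma^*$ and all bins belong to its final state. Each insertion gains at least $\gamma c(u)$, so every bin satisfies
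$$c(S)\le f(S)/\gamma. \tag{1}$$
Thus open bins are light, and every bin is a light set plus at most one element.

The credits issued for a shared bin $S$ sum to $\min\{f(S),\gamma\}$. Hence at most $h$ users receive labels, as Line 11 requires. Each user's total credit is below $2\gamma$. These facts hold for every threshold.

The next lemma shows that surviving credit yields surviving value.

**Lemma 3.** *Let $p$ be the number of surviving labelled users. Then $\Lambda\ge p\gamma/(10r)$. Moreover, if at most one shared bin is open at the end, then $\Lambda\ge\gamma/4$.*

*Proof.* Let $X$ be the surviving part of a shared bin. By submodularity, $f(X)$ is at least the sum of the gains its elements had on insertion. It is therefore at least their total credit. Since $X$ splits into two light sets, $\Lambda$ is at least half of that credit.

The $p$ users hold credit at least $p\gamma$ in $h\le5r$ bins, which gives the first claim. For the second, $4r$ closed bins hold credit $4r\gamma$, of which removed users own at most $2r\gamma$. One of these bins therefore retains credit at least $\gamma/2$. □

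When few labelled users survive, a few groups cover all of them. Either one group bin is already valuable, or the union of these bins is cheap.

**Lemma 4.** *If $\Lambda<\gamma/4$, then $p\ge1$ and $(\Lambda/\gamma)^2\ge t/(4\min\{p,k\})$.*

*Proof.* Partition $O\setminus O_0$ into three sets:

- $O_1$, the elements placed in some bin;
- $O_2$, the remaining elements whose user had no label when they arrived;
- $O_3$, all other elements.

Clearly $f(O_1)\le\Lambda$. By Lemma 3, two shared bins stay open throughout. They are disjoint, and both rejected every element of $O_2$. Marginal gains only decrease as bins grow, so Lemma 1(b) gives
$$f(O_2)\le2\gamma+2\gamma c(O_2).$$

The elements of $O_3$ belong to $y\le\min\{p,k\}$ surviving labelled users. Split their labels into $g=\lceil y/t\rceil$ groups of size at most $t$. The bins of these groups survive entirely. None is closed, since a closed one would give $\Lambda\ge\gamma/2$. Each is therefore light, has value at most $\Lambda$, and costs at most $\Lambda/\gamma$ by (1).

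Let $X_j$ be the union of the bins $S_{T,j}$ over these groups. Then $c(X_j)\le g\Lambda/\gamma$, so Lemma 1(a) gives $f(X_j)\le\Lambda+2g\Lambda^2/\gamma$. The sets $X_1,X_2,O_3$ are pairwise disjoint, and each element of $O_3$ was rejected by both bins of its group. By Lemma 1(b),
$$f(O_3)\le2\Lambda+4g\Lambda^2/\gamma+2\gamma c(O_3).$$

Put $x=\Lambda/\gamma$. Adding the bounds for $O_0,\dots,O_3$ and using $c(O)\le1$ yields
$$8\le V/\gamma\le5+3x+4gx^2.$$
Since $x<1/4$, we obtain $gx^2\ge9/16$. This forces $g\ge2$, so $y>t$ and $g\le2y/t$. Hence $x^2\ge9t/(32y)\ge t/(4y)$. □

Combining the two cases gives the guarantee.

**Theorem 1.** *Let $\rho=\min\{1,\max\{(t/k)^{1/2},(t/r)^{1/3}\}\}$. Algorithms 1–2 have ratio $\beta\rho/(128d)$ for the non-monotone URSK problem, even if $R$ is chosen after seeing $W$.*

*Proof.* We show that $x=\Lambda/\gamma\ge\rho/4$. This is immediate if $x\ge1/4$. Otherwise, Lemma 4 gives $x\ge\frac12\sqrt{t/k}$, and Lemmas 3–4 give
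$$x^3\ge\frac{p}{10r}\cdot\frac{t}{4p}\ge\frac{t}{64r}.$$
Therefore $\Lambda\ge\rho V/64\ge\rho\,\mathrm{OPT}_R/(128d)$. The summary is deterministic, so this holds for all $R$ simultaneously. □

**Theorem 2.** *Algorithm 1 stores $\mathcal O(kr\log(2k)(14r/t)^t)$ elements at any time. It makes $\mathcal O(r\log(2k)(14r/t)^t)$ queries per element.*

*Proof.* We have $|\Gamma|\le(r+1)(\log k+5)$. Each threshold has $\mathcal O((eh/t)^t)$ bins, and $eh\le14r$. A bin holds at most $k+1$ elements and needs at most one query per arrival. □

Taking $t=1$ and $t=\min\{k,r\}$ gives the two ends of the tradeoff.

**Corollary 1.** *Size $\mathcal O(kr^2\log(2k))$ suffices for ratio $\max\{k^{-1/2},r^{-1/3}\}/(768d)$ in deterministic polynomial time. With $\kappa=\min\{k,r\}$, size $k\log(2k)\,(2r/\kappa)^{\mathcal O(\kappa)}$ suffices for ratio $1/(768d)$.*

## Lower Bounds

### The Hard Functions

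The elements of one user will all look alike. Once the surviving users are known, almost everything they cover collapses to a small value, and only one element per user escapes the collapse.

Fix integers $q\ge2$ and $s,L,m\ge1$, and put $a=q^2s$. Assume throughout this section that
$$a\le k\qquad\text{and}\qquad aL\le r. \tag{2}$$
The constraint is $|S|\le a$. The users are the pairs in $[a]\times[L]$, and user $i$ owns the elements $(i,j)$ for $j\in[m]$.

Give each user $i$ a private copy $\Omega_i$ of $[q]^m$, with a uniform measure $\mu$ of total mass $q$. Element $(i,j)$ covers $\{\omega\in\Omega_i:\omega_j=1\}$, which has mass $1$. Let $U(S)$ be the region covered by $S$.

A *pattern* $P$ consists of $a$ elements, one from a user in each row $\{x\}\times[L]$. Let $A(P)$ be its set of users. Let $R(P)$ consist of all other users, which is a legal deletion by (2). Define
$$F(P)=\bigcup_{(i,j)\in P}\{\omega\in\Omega_i:\omega_j\ne1\},\qquad \mu(F(P))=a(q-1).$$
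For a set $J$ of patterns, $A(J)$ and $F(J)$ denote the corresponding unions. A family $\mathcal P$ of patterns is *spread* if
$$|A(J)|\ge|J|(a-s)\quad\text{for all }J\subseteq\mathcal P\text{ with }|J|\le2q.$$
For a spread family, define
$$\Phi(S,J)=\mu\big(U(S)\cup F(J)\big)-|J|\big(a(q-1)-2qs\big),$$
$$f_{\mathcal P}(S)=\min\Big\{a,\ \min_{J\subseteq\mathcal P,\ |J|\le q}\Phi(S,J)\Big\}.$$
This composes a coverage function with a weighted rank function of the Balcan–Harvey type. We verify its properties directly.

**Lemma 5.** *If $\mathcal P$ is spread, then $f=f_{\mathcal P}$ is non-negative, normalized, monotone and submodular.*

*Proof.* For $J\subseteq\mathcal P$ with $|J|\le2q$, we have $\mu(F(J))\ge(q-1)|A(J)|$. Spreadness gives
$$\Phi(S,J)\ge(q-1)|J|(a-s)-|J|\big(a(q-1)-2qs\big)=|J|(q+1)s. \tag{3}$$
Thus $f\ge0$, and $f(\emptyset)=\Phi(\emptyset,\emptyset)=0$. Monotonicity is clear. If $q<|J|\le2q$, the bound in (3) exceeds $a$. Consequently, $f(S)\le\Phi(S,J)$ whenever $|J|\le2q$.

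Consider sets $S,S'$. If either has value $a$, the submodular inequality follows from monotonicity and $f\le a$. Otherwise, let $J,J'$ attain their minima. The regions $U(S)\cup F(J)$ and $U(S')\cup F(J')$ have union $U(S\cup S')\cup F(J\cup J')$. Their intersection contains $U(S\cap S')\cup F(J\cap J')$. Since $|J\cup J'|\le2q$,
$$f(S)+f(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\ge f(S\cup S')+f(S\cap S').\qquad\square$$

After $R(P)$ is removed, every good solution must use many elements of $P$.

**Lemma 6.** *Let $\mathcal P$ be spread and $P\in\mathcal P$. Then $f_{\mathcal P}(P)=a$. Every feasible $S$ whose users lie in $A(P)$ satisfies*
$$f_{\mathcal P}(S)\le3a/q+|S\cap P|.$$

*Proof.* We check that $\Phi(P,J)\ge a$ whenever $|J|\le q$.

- If $J=\emptyset$, then $\Phi(P,J)=a$.
- If $P\in J$, each user in $A(P)$ contributes its full mass $q$. The region $U(P)\cup F(J)$ has mass at least $(q-1)|A(J)|+a$, and the calculation in (3) gives $\Phi(P,J)\ge a$.
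- If $J\ne\emptyset$ and $P\notin J$, that region has mass at least
$$(q-2)|A(J)|+|A(J\cup\{P\})|\ge(q-1)|J|(a-s)+a-s.$$
Hence $\Phi(P,J)\ge|J|(q+1)s+a-s\ge a$.

For the second claim, use $f_{\mathcal P}(S)\le\Phi(S,\{P\})=2qs+\mu(U(S)\setminus F(P))$. An element of $P$ covers mass $1$ outside $F(P)$. Any other element of a user in $A(P)$ covers mass $1/q$ there. Finally, $2qs=2a/q$. □

### Query-Efficient Algorithms

A single random pattern is hard to detect as soon as $L$ is a large multiple of $q$. This takes only $\mathcal O(q^3s)$ users, which explains the exponent $1/3$.

**Theorem 3.** *Assume (2) and let $n=aLm$. Suppose an algorithm has ratio $\alpha$, size $M$ and at most $Q$ first-stage queries on all monotone instances with the above ground set and constraint. Then*
$$\alpha\le\frac3q+\frac Mn+Q\Big(\frac{eq}{2L}\Big)^{2s}.$$

*Proof.* Choose a pattern $P$ uniformly, use the objective $f_{\{P\}}$, and remove $R(P)$. The family $\{P\}$ is spread, and the optimum is $a$. We compare this objective with $f_\emptyset(S)=\min\{a,\mu(U(S))\}$.

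Fix a query $S$. Choose numbers $0\le w_i\le\mu(U(S)\cap\Omega_i)$, independently of $P$, with $\sum_iw_i=f_\emptyset(S)$. Then
$$\Phi(S,\{P\})\ge2qs+f_\emptyset(S)-\sum_{i\in A(P)}w_i.$$
The two objectives therefore agree on $S$ unless $Z=\sum_{i\in A(P)}w_i/q$ exceeds $2s$. The variable $Z$ is a sum of independent $[0,1]$ variables, one per row, and $\mathbb E Z\le qs/L$. The Chernoff bound $\Pr[Z\ge y]\le(e\,\mathbb EZ/y)^y$ shows that they disagree with probability at most $(eq/2L)^{2s}$.

Fix the algorithm's random bits and run its first stage on $f_\emptyset$, obtaining a summary $W_0$. Except with probability $Q(eq/2L)^{2s}$, its run on $f_{\{P\}}$ is identical. Each element lies in $P$ with probability $a/n$, so $\mathbb E|W_0\cap P|\le aM/n$. Apply Lemma 6 to the identical runs, bound the value of the other runs by $a$, and divide by $a$. □

Say that an algorithm has *cost* $M$ if, for the given $k,r$ and every $n$, it has size $M$ and makes at most $Mn$ first-stage queries.

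**Corollary 2.** *Let $d=1$, $0<\alpha\le1$ and $\lambda=\min\{\alpha^2k,\alpha^3r\}$.*

*(a) If ratio $\alpha$ is achieved with size $\mathrm{poly}(k,r,\log n)$ and $\mathrm{poly}(k,r,n)$ first-stage queries, then $\lambda=\mathcal O(\log(2kr))$.*

*(b) If $\alpha\le1/768$ and $\lambda\ge6\cdot13^3$, the least cost $M^*$ of ratio $\alpha$ satisfies*
$$\Omega\Big(\lambda\log\frac{2\alpha^3r}{\lambda}\Big)-\mathcal O(\log r)\ \le\ \log M^*\ \le\ \mathcal O\Big(\lambda\log\frac{2r}{\lambda}+\log(kr)\Big).$$

*Proof.* We may assume $\lambda\ge6\cdot13^3$ in both parts, so $\alpha\ge1/r$. Take
$$q=\lceil12/\alpha\rceil\le13/\alpha,\qquad s=\lfloor\lambda/(6\cdot13^3)\rfloor,\qquad L=\lfloor r/a\rfloor.$$
Then (2) holds, $L\ge r/(2a)$, and $2L/(eq)\ge2\alpha^3r/\lambda\ge2$. For every $m$, Theorem 3 gives
$$M\ge\frac{\alpha n}4\qquad\text{or}\qquad Q\ge\frac\alpha2\Big(\frac{2\alpha^3r}{\lambda}\Big)^{2s}. \tag{4}$$

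For (a), take $m=(2kr)^C$, with the constant $C$ large enough to exclude the first alternative. The second gives $4^s\le\mathrm{poly}(k,r)$.

For the lower bound in (b), take the least $m$ with $n>4M^*/\alpha$. Then $Q\le M^*(4M^*/\alpha+r)$, and we take logarithms in (4). For the upper bound, apply Theorems 1–2 with $t=\min\{r,\lceil768^3\lambda\rceil\}$. □

The leading terms in (b) differ by a factor of $\mathcal O(\log(1/\alpha))$ at most. They agree up to a constant if $\alpha$ is fixed. They also agree up to a constant if $r\ge k^2$, since then $\alpha^3r/\lambda\ge\alpha k\ge1/\alpha$.

### Unlimited Computation and Arbitrary Encodings

We next reveal the objective completely. The difficulty now comes from the number of patterns that the summary must serve.

**Lemma 7.** *If $m\le\frac12(L/(2eq^3))^s$, there is a spread family of $m$ pairwise disjoint patterns.*

*Proof.* For each $j\in[m]$ and each row, choose a user $i$ in that row uniformly and independently, and put $(i,j)$ into $P_j$. The patterns are disjoint.

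Fix $\ell\le2q$ of them and expose their $a\ell$ choices in order. Each choice repeats an earlier user with conditional probability at most $2q/L$. A violation of spreadness needs more than $s\ell$ repeats, so its probability is at most
$$\binom{a\ell}{s\ell}\Big(\frac{2q}L\Big)^{s\ell}\le\Big(\frac{2eq^3}L\Big)^{s\ell}\le(2m)^{-\ell}.$$
A union bound gives total failure probability at most $\sum_{\ell=1}^{2q}2^{-\ell}<1$. □

One might hope to do better by storing a sketch and later subtracting the removed data from it. The following *encoding model* allows this:

- A universe, its objective and its ownership are known to both stages. The dataset $\mathcal N$ is a subset of that universe.
- The first stage writes an arbitrary string of $M$ bits.
- The second stage sees this string, all random bits, $R$, and every removed element. Its output has value zero unless it is a feasible subset of $\mathcal N_R$.

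**Theorem 4.** *Assume (2), $m\le\frac12(L/(2eq^3))^s$ and $\alpha\ge12/q$. There is a fixed monotone objective on a universe of $am$ elements with the following properties, regardless of computation time.*

*(a) When the dataset is the whole universe, ratio $\alpha$ requires keeping at least a $3\alpha/4$ fraction of it.*

*(b) In the encoding model, ratio $\alpha$ requires at least $\alpha m/(8L)$ bits.*

*Proof.* Take $\mathcal P=\{P_1,\dots,P_m\}$ from Lemma 7 and restrict $f_{\mathcal P}$ to $\bigcup_jP_j$.

(a) Removing $R(P_j)$ and applying Lemma 6 gives $\mathbb E|W\cap P_j|\ge(\alpha-3/q)a\ge3\alpha a/4$. Sum over the disjoint patterns.

(b) Include each element $u$ in $\mathcal N$ according to an independent fair bit $X_u$. Let $\Pi$ consist of the stored string and the algorithm's random bits.

Fix $j$ and remove $R(P_j)$. Put $Y=\mathcal N\cap P_j$, and let $Z$ be the bits of the removed users. Since $f(P_j)=a$ and singletons have value at most $1$, subadditivity gives $f(Y)\ge|Y|$. The expected output value is therefore at least $\alpha a/2$.

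Let $G$ be the part of the output inside $P_j$, and let $E$ be the indicator of $G\subseteq Y$. Lemma 6 implies $\mathbb E[E\cdot|G|]\ge\alpha a/4$. The set $G$ is determined by $(\Pi,Z)$. Given $G$ and $E=1$, there are at most $2^{a-|G|}$ possible values of $Y$. Writing $\mathsf H$ for entropy and $I$ for mutual information, we get
$$\mathsf H(Y\mid\Pi,Z)\le1+\mathsf H(Y\mid G,E)\le1+a-\alpha a/4.$$
We have $\mathsf H(Y\mid Z)=a$ and $\alpha a\ge12qs>8$. Hence $I(Y;\Pi\mid Z)\ge\alpha a/8$.

Let $X_{-i}$ denote the bits of all users other than $i$. For an element $u$ of user $i$, set $\iota_u=I(X_u;\Pi\mid X_{-i})$. Because the bits are independent, conditioning on further input bits other than $X_u$ can only increase the information between $X_u$ and $\Pi$. The elements of $P_j$ have distinct users, so the chain rule gives
$$\sum_{u\in P_j}\iota_u\ge I(Y;\Pi\mid Z)\ge\alpha a/8.$$
For the same reason, each user $i$ satisfies
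$$\sum_{u\text{ of user }i}\iota_u\le I\big((X_u)_{u\text{ of user }i};\Pi\mid X_{-i}\big)\le M.$$
Summing first over patterns and then over users gives $m\alpha a/8\le aLM$. □

**Corollary 3.** *Let $d=1$ and $\kappa=\min\{k,r\}$. The following bounds hold with unlimited computation, both for stored elements and for bits in the encoding model.*

*(a) For fixed $\alpha\in(0,1]$ and sufficiently large $\kappa$, ratio $\alpha$ requires size $(2r/\kappa)^{\Omega(\kappa)}$.*

*(b) If $r\ge k^3$ and $\alpha^2k$ exceeds a sufficiently large absolute constant, ratio $\alpha$ requires size $r^{\Omega(\alpha^2k)}$.*

*Proof.* Put $\lambda'=\min\{\alpha^2k,\alpha^5r\}$ and take
$$q=\lceil12/\alpha\rceil,\qquad s=\lfloor\lambda'/(22\cdot13^5)\rfloor,\qquad L=\lfloor r/a\rfloor.$$
Whenever $s\ge1$, condition (2) holds and $L/(2eq^3)\ge2\alpha^5r/\lambda'\ge2$. Theorem 4 then applies with $m=\lfloor\frac12(2\alpha^5r/\lambda')^s\rfloor$.

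In (a), $s=\Theta(\kappa)$, so $m=(2r/\kappa)^{\Omega(\kappa)}$, while $L=\mathcal O(r/\kappa)$.

In (b), $\alpha\ge k^{-1/2}$ gives $\alpha^3r/k\ge r^{1/6}$. Thus $\lambda'=\alpha^2k$ and $m=r^{\Omega(\alpha^2k)}$, while $L\le r$.

In both cases the factor $\alpha/(8L)$ is absorbed into the exponent. □

For $\alpha\le1/768$, Corollary 1 matches the element bound in (a) up to the constant in the exponent and a factor $k\log(2k)$. The upper bound of Corollary 2(b) matches (b) up to the constant in the exponent.

### Robust Influence Maximization

Cui, Han, and Huang (2024) evaluate their algorithm on the coverage objective $f(S)=|\bigcup_{u\in S}N(u)|$. We show that a constant ratio is out of reach for polynomial summaries even here.

We use Hoeffding's (1963) inequality for sampling without replacement. In $b$ draws, the number of marked objects deviates from its mean by at least $\tau$ in a given direction with probability at most $e^{-2\tau^2/b}$.

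**Theorem 5.** *For every $\alpha\in(0,1]$ there is an integer $D=\mathcal O(\log(2/\alpha))$ with the following property. For all sufficiently large $r$ and all $k\ge r$, some coverage instance with a cardinality constraint forces every algorithm with ratio $\alpha$ to keep $\exp(\Omega(r^{1/D}))$ elements.*

*Proof.* Choose $D$ so that $\eta=(2D+2)e^{-D/25}\le\alpha/2$. Let $\ell\ge2D$ be the largest even integer at most $r^{1/D}$.

For a fixed half-size set $Q\subseteq[\ell]$, at most an $e^{-\ell/100}$ fraction of the half-size sets $Q'$ satisfy $|Q\setminus Q'|<\ell/5$. Greedy selection therefore gives a family $\mathcal Q$ of at least $e^{\ell/100}$ half-size sets, with $|Q\setminus Q'|\ge\ell/5$ for distinct members.

The users are the $D$-subsets of $[\ell]$, so there are at most $r$ of them. The targets to be covered are the $2D$-subsets. For each $Q\in\mathcal Q$, each user $i\subseteq Q$ owns an element $(i,Q)$ with
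$$N(i,Q)=\{\,i\cup y:\ y\subseteq[\ell]\setminus Q,\ |y|=D\,\}.$$
The cardinality bound is $a=\binom{\ell/2}{D}\le k$, and every element covers $a$ targets.

Fix $Q\in\mathcal Q$ and remove all users not contained in $Q$. The $a$ elements of $P_Q=\{(i,Q):i\subseteq Q\}$ survive. They cover disjoint sets of targets, so the optimum is $a^2$.

Call a target $z$ *crowded* if $|z\cap Q|\ge5D/4$. By log-concavity of the binomial coefficients, the total number of targets is
$$\sum_{j=0}^{2D}\binom{\ell/2}{j}\binom{\ell/2}{2D-j}\le(2D+1)a^2.$$
By Hoeffding's inequality, at most an $e^{-D/16}$ fraction of them are crowded.

Now consider a surviving element $(i,Q')$ with $Q'\ne Q$. Its target $i\cup y$ is uncrowded only if $|y\cap Q|<D/4$. At least $2/5$ of $[\ell]\setminus Q'$ lies in $Q$, so this holds for at most an $e^{-0.045D}$ fraction of its targets.

Every feasible surviving set $S$ consequently satisfies
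$$f(S)\le a|S\cap P_Q|+\eta a^2.$$
Thus $\mathbb E|W\cap P_Q|\ge\alpha a/2$ for every $Q$. The sets $P_Q$ are disjoint, so $\mathbb E|W|\ge\alpha a|\mathcal Q|/2$. □

Three gaps remain. For general $r$, the exponents in Corollary 2(b) differ by up to a factor $\mathcal O(\log(1/\alpha))$. Without a query bound and with $k\ge r$, our construction limits polynomial summaries only to ratio $\tilde{\mathcal O}(r^{-1/5})$, rather than $\tilde{\mathcal O}(r^{-1/3})$. Finally, we have no upper bound for coverage functions that matches Theorem 5.
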